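# On the Metric Entropy Bounds That Guarantee Learnability for a Class of Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In [2], Benedek and Itai conjectured that a concept class is learnable for a class of distributions whenever its covering numbers are bounded uniformly over that class. Kulkarni [11] verified this for spheres and polyhedra of distributions. Dudley et al. [7] refuted it in general, using a bound exponential in $1/\epsilon$.

In this report, we determine exactly which bounds $\varphi(\epsilon)$ make the conjecture true. For countable concept classes, $\varphi$ guarantees learnability iff $\int_0^1\varphi<\infty$. For convex classes of distributions, it does so iff $\liminf_{\epsilon\to0}\epsilon\varphi(\epsilon)=0$. The same two thresholds hold inside any given convex class of distributions, unless that class is uniformly absolutely continuous, in which case every bound suffices. Finally, we show that under the bound $(4/\epsilon)^d$, $d\ge 8$, the worst-case sample size for a large finite class $C$ has exact order $(d/\epsilon)\log\log|C|$.

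## 1 Introduction

Valiant's model [18] asks a learner to approximate an unknown concept from random labeled examples. When every distribution is allowed, the obstacle to learning is infinite VC dimension [5]. When the distribution is known, the obstacle is infinite metric entropy [2]. Between these cases lies learning for a known class of distributions, where Benedek and Itai conjectured that a uniform bound on the metric entropy would be enough.

Kulkarni [11] proved the conjecture for two kinds of convex classes: total variation or contamination spheres, and convex hulls of finitely many distributions. He also treated finite unions. Kulkarni and Vidyasagar [12] extended this to classes which are totally bounded, or have an interior point, in total variation. Hopkins et al. [9] gave a further sufficient condition in terms of density estimation.

In the other direction, Dudley, Kulkarni, Richardson and Zeitouni [7] found a counterexample. Its covering bound, like that of the variant in [9], is exponential in $1/\epsilon$. This leaves room for the conjecture to hold under the polynomial bounds familiar from VC theory. We show that it does not, and we find the exact growth rate at which it begins to fail.

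Section 2 contains definitions and earlier results. In Section 3 we state the main theorem and prove its positive half. Given any convex class of distributions and any entropy bound, the theorem decides whether the bound guarantees learnability for all subclasses, and whether it does so for all convex subclasses. The matching counterexamples, which are the main work, occupy Section 4. In Section 5 we measure the failure of the conjecture under a polynomial bound, and find it to be doubly logarithmic in the number of concepts. Section 6 is a summary.

## 2 Definitions and Previous Results

Fix a measurable space $(X,\mathcal S)$. Concepts and hypotheses are members of $\mathcal S$, distributions are probability measures on $\mathcal S$, and $d_P(c,h)=P(c\Delta h)$. A *learner* maps each finite labeled sample to a hypothesis, whose indicator is jointly measurable in the sample and the point. The hypothesis need not belong to the concept class. We write $\log$ for $\log_2$.

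**Definition 1 (Learnability)** *A learner* succeeds *for $(C,\mathcal P,\epsilon,\delta)$ with $m$ samples if the following holds for all $P\in\mathcal P$ and $c\in C$. Given $m$ independent points from $P$ labeled by $c$, it returns an $h$ with $d_P(c,h)<\epsilon$ with probability greater than $1-\delta$. We call $C$* learnable with respect to $\mathcal P$ *if such a learner and such an $m$ exist for all $\epsilon,\delta>0$.*

Learners for $\epsilon=\delta=1/k$ can be merged into one by assigning them increasing sample sizes, so this agrees with the definition in [11].

**Definition 2 (Entropy Bound)** *Let $N(\epsilon,C,P)$ be the least number of open $d_P$-balls of radius $\epsilon$, centered in $C$, which cover $C$. Let $N(\epsilon,C,\mathcal P)=\sup_{P\in\mathcal P}N(\epsilon,C,P)$. An* entropy bound *is a non-increasing function $\varphi:(0,1]\to[1,\infty)$. The pair $(C,\mathcal P)$* obeys *$\varphi$ if $N(\epsilon,C,\mathcal P)\le\varphi(\epsilon)$ for all $0<\epsilon\le1$.*

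If $n$ open balls of radius $\epsilon/2$ with arbitrary centers cover $C$, then $N(\epsilon,C,P)\le n$. We use this without comment.

**Conjecture 1 (Benedek and Itai)** *$C$ is learnable with respect to $\mathcal P$ iff $(C,\mathcal P)$ obeys some entropy bound.*

The "only if" part is true [2]. The following collects the results on the "if" part that are closest to ours.

**Theorem 1 ([7, 11, 12])** *Under the usual measurability assumptions on $C$, Conjecture 1 holds when $\mathcal P$ is totally bounded or has nonempty interior in total variation. It is false for general $\mathcal P$.*

We will need a condition weaker than total boundedness.

**Definition 3 (Uniform Absolute Continuity)** *$\mathcal P$ is* uniformly absolutely continuous *if there is a distribution $\mu$ such that $\sup_{P\in\mathcal P}P(A)\to0$ as $\mu(A)\to0$.*

For example, the densities on $[0,1]$ bounded by 2 form such a class, and it is not totally bounded. The next lemma is classical [1]. The argument also appears in [4], where the condition is called generalized smoothness and is used for online and private learning.

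**Lemma 1** *The following are equivalent:*

*(i) $\mathcal P$ is uniformly absolutely continuous.*

*(ii) $\sup_{P\in\mathcal P}P(A_j)\to0$ for every sequence of disjoint sets $A_j\in\mathcal S$.*

*(iii) For each $\eta>0$ there are $P_1,\dots,P_r\in\mathcal P$ and $K<\infty$ such that $P(A)\le K\sum_iP_i(A)+\eta$ for all $P\in\mathcal P$ and $A\in\mathcal S$.*

**Proof:** (i) ⇒ (ii) This holds because $\mu(A_j)\to0$.

(ii) ⇒ (iii) Suppose (iii) fails for some $\eta$. Taking $K=2^n/\eta$ at step $n$, we find $P_n$ and $B_n$ with $P_n(B_n)>\eta$ and $P_i(B_n)<\eta2^{-n}$ for $i<n$. The sets $A_n=B_n\setminus\bigcup_{j>n}B_j$ are disjoint, and $P_n(A_n)>\eta/2$.

(iii) ⇒ (i) Let $\mu$ be a mixture, with positive weights, of the countably many distributions supplied for $\eta=1,\frac12,\frac13,\dots$ ∎

## 3 Entropy Bounds Which Guarantee Learnability

Our main result is the following.

**Theorem 2** *Let $\mathcal P$ be a convex class of distributions and let $\varphi$ be an entropy bound.*

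*(a) The following are equivalent:*

- *Whenever $C$ is countable, $\mathcal Q\subseteq\mathcal P$, and $(C,\mathcal Q)$ obeys $\varphi$, the class $C$ is learnable with respect to $\mathcal Q$.*
- *$\mathcal P$ is uniformly absolutely continuous, or $\int_0^1\varphi(\epsilon)\,d\epsilon<\infty$.*

*(b) The following are equivalent:*

- *Whenever $\mathcal Q\subseteq\mathcal P$ is convex and $(C,\mathcal Q)$ obeys $\varphi$, the class $C$ is learnable with respect to $\mathcal Q$.*
- *$\mathcal P$ is uniformly absolutely continuous, or $\liminf_{\epsilon\to0}\epsilon\varphi(\epsilon)=0$.*

*Part (b) remains true if $C$ is required to be countable.*

We give three consequences before the proof.

First, let $\mathcal P$ consist of all distributions on the integers. A bound of order $1/(\epsilon\ln^2(1/\epsilon))$ near zero guarantees learnability of countable classes. The bound $1/(\epsilon\ln(e/\epsilon))$ does not, although it does for convex $\mathcal Q$. Thus the conjecture fails with covering numbers of smaller order than those of half-lines under a uniform distribution.

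Second, the polyhedra of [11] are uniformly absolutely continuous. The theorem shows that this is exactly the property which allows the conjecture to hold throughout a convex class.

Third, suppose $\mathcal S$ is infinite. A sphere of radius $\lambda>0$ about $P_0$ contains $(1-\lambda)P_0+\lambda\delta_x$ for every $x$, so it violates Lemma 1(ii). The conjecture holds for the sphere itself [11], but both thresholds are sharp inside it, however small $\lambda$ is.

The positive half of Theorem 2 consists of the next three propositions. Put $\rho(c,h)=\sup_{Q\in\mathcal Q}d_Q(c,h)$. If $C$ is totally bounded for $\rho$, then it is learnable with respect to $\mathcal Q$. Indeed, as in [2, 11], the learner takes a finite $\epsilon/3$-cover for $\rho$ and returns a member with the fewest disagreements. Hoeffding's inequality and a union bound show that it succeeds.

The first proposition only combines Lemma 1 with the refinement argument of [11]. It applies to all subclasses of a uniformly absolutely continuous class.

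**Proposition 1** *If $\mathcal Q$ is uniformly absolutely continuous and $N(\epsilon,C,Q)<\infty$ for all $Q\in\mathcal Q$ and $\epsilon>0$, then $C$ is totally bounded for $\rho$.*

**Proof:** Given $\eta$, take $Q_1,\dots,Q_r\in\mathcal Q$ and $K$ from Lemma 1(iii). For each $i$, partition $C$ into finitely many sets of $d_{Q_i}$-diameter at most $\eta/(Kr)$. The cells of the common refinement have $\rho$-diameter at most $2\eta$. ∎

**Proposition 2** *If $\mathcal Q$ is convex and $\liminf_{\epsilon\to0}\epsilon N(\epsilon,C,\mathcal Q)=0$, then $C$ is totally bounded for $\rho$.*

**Proof:** The hypothesis makes all covering numbers finite. Suppose that some infinite $C_0\subseteq C$ has all pairwise $\rho$-distances greater than $\beta>0$.

Given an infinite $C_{i-1}\subseteq C_0$, pick two of its members and a $Q_i\in\mathcal Q$ under which they are more than $\beta$ apart. Pick an infinite $C_i\subseteq C_{i-1}$ of $d_{Q_i}$-diameter less than $\beta/4$. One of the two members, call it $c_i$, is more than $\beta/2$ from a fixed element of $C_i$. It is therefore more than $\beta/4$ from all of $C_i$, and so $d_{Q_i}(c_i,c_j)>\beta/4$ for $j>i$.

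Under $(Q_1+\dots+Q_r)/r\in\mathcal Q$, the concepts $c_1,\dots,c_r$ are pairwise more than $\beta/(4r)$ apart. Hence $N(\epsilon,C,\mathcal Q)\ge\lfloor\beta/(8\epsilon)\rfloor$ for every $\epsilon$, a contradiction. ∎

The third proposition uses chaining in $L^1$, in the manner of Pisier [14].

**Proposition 3** *If $C$ is countable, $(C,\mathcal Q)$ obeys $\varphi$, and $\int_0^1\varphi<\infty$, then $C$ is learnable with respect to $\mathcal Q$.*

**Proof:** Given $\epsilon$, choose $k$ with $4\int_0^{2^{-k-1}}\varphi\le\epsilon/2$. Fix $Q\in\mathcal Q$, and let $G_j\subseteq C$ be a $2^{-j}$-cover of size at most $\varphi(2^{-j})$. Give each $g\in G_{j+1}$ a parent $g'\in G_j$ with $d_Q(g,g')<2^{-j}$. Let $E$ be the union of the sets $g\Delta g'$ over all $j\ge k$ and $g\in G_{j+1}$. Then
$$Q(E)\le\sum_{j\ge k}2^{-j}\varphi(2^{-j-1})\le4\int_0^{2^{-k-1}}\varphi\le\epsilon/2 .$$

Outside $E$, each member of $G_j$, $j\ge k$, coincides with its ancestor in $G_k$. Any $c\in C$ is a $d_Q$-limit of concepts $g_j\in G_j$, and infinitely many of these have the same ancestor $g\in G_k$. Thus $Q((c\Delta g)\setminus E)=0$. Since $C$ is countable, we may enlarge $E$ by a null set so that $C$ has at most $\varphi(2^{-k})$ traces on $X\setminus E$.

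Fix a target $c$, and let $h$ range over the concepts with $d_Q(c,h)\ge\epsilon$. The set $(c\Delta h)\setminus E$ takes at most $\varphi(2^{-k})$ values, each of measure at least $\epsilon/2$. The probability that $m$ samples miss one of them is at most $\varphi(2^{-k})e^{-m\epsilon/2}$. So returning the first consistent concept in an enumeration of $C$ succeeds, with a sample size independent of $Q$ and $c$. ∎

## 4 Entropy Bounds Which Do Not Guarantee Learnability

We first construct finite problems which are hard to learn and have very small covers. We then embed a sequence of them in $\mathcal P$.

**Definition 4 (Hard Problem)** *A* problem *consists of a finite set $Y$, a finite set $\Theta$ with a prior, and for each $\theta\in\Theta$ a distribution $R_\theta$ on $Y$ and a concept $c_\theta\subseteq Y$. Draw $\theta$ from the prior, draw $y_0,\dots,y_m$ independently from $R_\theta$, and label them by $c_\theta$. The problem is* $m$-hard *if every randomized rule which sees $y_0,\dots,y_m$ and the labels of $y_1,\dots,y_m$ guesses the label of $y_0$ wrongly with probability at least $1/4$.*

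For a measure $R$ on $Y$, let $N_0(\epsilon,R)$ be the least number of subsets of $Y$ such that each $c_\theta$ is at $d_R$-distance less than $\epsilon$ from one of them or from $\emptyset$. The empty set is left uncounted because it will serve all the problems at once.

Two of our problems come from secret sharing. A *scheme* has a finite set $W=\{1,\dots,L\}\times Z$ of *parties*, with the uniform distribution. The party $(\ell,z)$ lies in *layer* $\ell$. A uniform $\theta\in\Theta$ determines a *secret* $b(\theta)\in\{0,1\}^L$ and a *share* $sh_\theta(a)$ for each party $a$. Let $R_\theta$ be the law of $(a,sh_\theta(a))$ for a uniform party $a$, and let
$$c_\theta=\{(a,sh_\theta(a)):a=(\ell,z),\ b_\ell(\theta)=1\}.$$
If we identify the support of $R_\theta$ with $W$, the *trace* of $c_{\theta'}$ on it is
$$\{a=(\ell,z):\ sh_{\theta'}(a)=sh_\theta(a),\ b_\ell(\theta')=1\}.\tag{1}$$

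Call a tuple of parties *blind* if they lie in distinct layers and $b(\theta)$ is uniform and independent of their joint shares. The labels of a blind tuple are independent fair bits, even given the shares. So the problem is $m$-hard provided that $m+1$ independent uniform parties are blind with probability at least $1/2$.

The divergence of the integral enters through the following tree.

**Lemma 2** *Let $\psi:(0,1]\to[0,\infty)$ be non-increasing with $\int_0^1\psi=\infty$, and let $L\ge1$. There are a tree on $\{0,1,2,\dots\}$ with root $0$, and dyadic intervals $I_i\subseteq[0,1)$ of lengths $s_1\ge s_2\ge\cdots$, such that:*

*(i) The parent $p(i)$ of $i$ is less than $i$ and is non-decreasing in $i$.*

*(ii) Each node has finitely many children, and their intervals partition $[0,1)$.*

*(iii) $B(\epsilon):=\#\{i\ge1:s_i\ge\epsilon\}\le2^{-L}\psi(\epsilon)$ for $0<\epsilon\le1$.*

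**Proof:** Let $s_i$ be the largest of $1,\frac12,\frac14,\dots$ with $\psi(s_i)\ge2^Li$. It exists since $\psi$ is unbounded, and (iii) follows. If $i\le2^{-L}\psi(t)$, then $s_i>t/2$. Hence $B(t/2)\ge2^{-L}\psi(t)-1$, and $\sum_is_i=\int_0^1B=\infty$.

Lay half-open intervals of lengths $s_1,s_2,\dots$ end to end along $[0,\infty)$. The $i$th begins at a multiple of $s_i$ which is at most $i-1$. It therefore lies in $[p,p+1)$ for some integer $p<i$. Let $p(i)=p$, and let $I_i$ be this interval shifted by $-p$. Then (i) and (ii) hold. ∎

**Proposition 4** *For $\psi$ as in Lemma 2 and any $m\ge1$, there is an $m$-hard problem with $N_0(\epsilon,R_\theta)\le1+\psi(\epsilon)$ for all $\theta$ and all $0<\epsilon\le1$.*

**Proof:** Take $L=(m+1)^2$, so that $m+1$ uniform layers are distinct with probability at least $1/2$. In the tree of Lemma 2, let $\Lambda$ be the set of nodes at depth $L$. Write $i(\ell)$ for the ancestor of $i\in\Lambda$ at depth $\ell$. Let $Z$ be the set of multiples in $[0,1)$ of the smallest length occurring at depths $1,\dots,L$. For $i\in\Lambda$ put
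$$T_i=\{(\ell,z)\in W:z\in I_{i(\ell)}\}.$$

We apply the scheme of Ito, Saito and Nishizeki [10] to these sets. Let $\theta=(\theta_i)_{i\in\Lambda}$ with $\theta_i\in\{0,1\}^L$, and set
$$b(\theta)=\sum_{i\in\Lambda}\theta_i \bmod 2,\qquad sh_\theta(a)=(\theta_i)_{i:\,a\notin T_i}.$$
Parties in distinct layers always lie in a common $T_i$. To find it, descend the tree, and at depth $\ell$ take the child whose interval contains the point in layer $\ell$, if there is one. None of these parties sees $\theta_i$, so they are blind. Hence the problem is $m$-hard.

Now fix $\theta$ and let $\theta'\ne\theta$. The two sets of shares agree exactly on the intersection of the $T_i$ with $\theta_i\ne\theta'_i$. Let $k$ be the largest such $i$. For any other such $i$ we have $i(\ell)\le k(\ell)$ by Lemma 2(i), so $s_{k(\ell)}\le s_{i(\ell)}$. Being dyadic, $I_{k(\ell)}$ is either contained in $I_{i(\ell)}$ or disjoint from it. Therefore the trace (1) is $T_k$ restricted to some set of layers.

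Delete from this trace the layers with $s_{k(\ell)}<\epsilon$. This removes measure less than $\epsilon$. What remains is empty, or is determined by a set of layers and the deepest node $k(\ell)$ with $s_{k(\ell)}\ge\epsilon$. There are at most $2^LB(\epsilon)\le\psi(\epsilon)$ such nonempty sets. One more center covers $c_\theta$ itself. ∎

For convex classes we must also control mixtures. We use the device, found in [6, 7, 8], of hiding a planted coordinate among noisy ones, and repeat it at every level of the tree.

**Proposition 5** *For $\psi$ as in Lemma 2 and any $m\ge1$, there is an $m$-hard problem such that*
$$N_0(\epsilon,R)\le 2R(Y)/\epsilon+\psi(\epsilon/2),\qquad0<\epsilon\le1,$$
*for every $R=\sum_\theta\lambda_\theta R_\theta$ with $\lambda_\theta\ge0$ and $\sum_\theta\lambda_\theta\le1$.*

**Proof:** Use the same $L$ and the same tree. Let $\theta=(i_1,b_1,\dots,i_L,b_L)$, where $0=i_0,i_1,\dots,i_L$ is a path from the root and $b_\ell\in\{0,1\}$. Under the prior, each step takes the child $i$ with probability $s_i$, and the $b_\ell$ are independent fair bits. Write $\theta|\ell$ for the *prefix* formed by the first $\ell$ pairs. The empty prefix ends at the root.

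A point of $Y$ is a pair $(\ell,u)$, where $1\le\ell\le L$ and $u$ assigns to each prefix $v$ of length $\ell-1$ a child $u(v)$ of its last node. Under $R_\theta$, the layer $\ell$ is uniform and $u(\theta|\ell-1)=i_\ell$. The other $u(v)$ are independent, each taking the child $i$ with probability $s_i$. For a prefix $w=(v,i,b)$ of length $\ell$, let $E_w=\{(\ell,u):u(v)=i\}$. Let $c_w$ be the union of the $E_{w'}$ over the prefixes $w'$ of $w$, including $w$, which end in the bit 1. In particular, this defines $c_\theta$.

Under $R_\theta$, a point in layer $\ell$ has label $b_\ell$. Condition on the layers of $y_0,\dots,y_m$, assume they are distinct, and generate $\theta$ and the points one layer at a time. Whatever happened earlier, the planted coordinate $i_\ell$ has the law that an unplanted coordinate would have in its place. So the law of $(u,b_\ell)$ does not depend on the past, and $b_\ell$ is independent of $u$. The labels are thus independent fair bits given the points, and the problem is $m$-hard.

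Now fix $R$ and put $t=\epsilon/2$. Give the prefix $w=(v,i,1)$ the weight $\omega(w)=\frac1L\sum\lambda_\theta$, the sum being over those $\theta$ which begin with $(v,i)$. Give all other prefixes weight zero. The total weight is $R(Y)$, and
$$R(E_w)\le\omega(w)+s_i/L\qquad\text{for }w=(v,i,1).\tag{2}$$

Process the nonempty prefixes from longest to shortest. Mark $w$ if some downward path in the tree of prefixes starts at $w$, contains no marked prefix, and has weight at least $t$. The paths which cause the marks are disjoint, since $w$ is the nearest marked ancestor of every other prefix on its path. So there are at most $R(Y)/t$ marks. At the end, every downward path of unmarked nonempty prefixes has weight less than $t$. Next, mark also all $(v,i,b)$ with $s_i\ge t$. There are at most $2^LB(t)\le\psi(t)$ of these.

Given $\theta$, let $w$ be its longest marked prefix, or the empty prefix if there is none. Summing (2) over the later prefixes of $\theta$ gives $R(c_\theta\Delta c_w)<2t$. So the sets $c_w$ with $w$ marked are the required centers. ∎

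To embed these problems we use a form of Rosenthal's disjointification lemma [15].

**Lemma 3** *Let $\mathcal P$ be convex and not uniformly absolutely continuous. There is $\alpha_0>0$ with the following property. For any $0<\alpha\le\alpha_0$ and any positive numbers $\tau_1,\tau_2,\dots$, there are disjoint $A_j\in\mathcal S$ and $P_j\in\mathcal P$ such that $P_j(A_j)=\alpha$, and $P_i(A_j)\le\tau_j$ for $i\ne j$.*

**Proof:** By Lemma 1 there are $\alpha_0>0$, disjoint sets $B_n$, and $Q_n\in\mathcal P$ with $Q_n(B_n)\ge\alpha_0$. Fix $Q_*\in\mathcal P$. We may assume $\tau_j\le\alpha$. We choose indices $n_1<n_2<\cdots$ from a shrinking infinite pool.

At step $j$, all but finitely many $B_n$ have measure at most $\tau_j$ under each of $Q_*,Q_{n_1},\dots,Q_{n_{j-1}}$. Take finitely many such $n$ from the pool, more than $1/\tau_j$ in number. Each $Q_i$ gives measure at most $\tau_j$ to one of these $B_n$. So one of them, $B_{n_j}$, has $Q_i(B_{n_j})\le\tau_j$ for infinitely many $i>n_j$ in the pool. These $i$ form the new pool.

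Put $A_j=B_{n_j}$. Since $Q_*(A_j)\le\alpha\le Q_{n_j}(A_j)$, some mixture $P_j$ of $Q_*$ and $Q_{n_j}$ has $P_j(A_j)=\alpha$. The bounds on $P_i(A_j)$ hold for both components of $P_i$. ∎

**Proof of Theorem 2:** Propositions 1–3 give sufficiency. For necessity, suppose $\mathcal P$ is not uniformly absolutely continuous, and take $\alpha_0$ from Lemma 3. We choose $\psi$ and $0<\alpha\le\min(\alpha_0,1/4)$ as follows.

- In case (a), we assume $\int_0^1\varphi=\infty$. Let $\psi=\varphi/2$, and take $\alpha$ so small that $\varphi(4\alpha)\ge4$.
- In case (b), we assume $\liminf\epsilon\varphi(\epsilon)>0$. Since $\varphi\ge1$, the infimum of $\epsilon\varphi(\epsilon)$ on $(0,1]$ is positive. Let $\psi(t)=1/t$, and take $20\alpha$ below this infimum.

For $k\ge1$, let $(Y_k,\Theta_k)$ be a $k$-hard problem for $\psi_k=2^{-k}\psi$, taken from Proposition 4 in case (a) and from Proposition 5 in case (b). Make the $Y_k$ disjoint. Since $\psi_k$ is unbounded, we can choose $0<\sigma_k\le1/(8k)$ with $|\Theta_k|\le\psi_k(\sigma_k)$.

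Apply Lemma 3, indexed by the countable set $\bigcup_kY_k$, with $\tau_y=\alpha\sigma_k/|Y_k|$ for $y\in Y_k$. For a set $D$ of indices and a finitely supported distribution $R$ on the indices, write
$$\tilde D=\bigcup_{y\in D}A_y,\qquad\tilde R=\sum_yR(y)P_y\in\mathcal P .$$
Then
$$\tilde R(\tilde D)\le\alpha\,(R(D)+\sigma_k)\qquad\text{for }D\subseteq Y_k.\tag{3}$$
Let $C$ be the countable class of all $\tilde c_\theta$, $\theta\in\bigcup_k\Theta_k$. Let $\mathcal Q$ be the set of all $\tilde R_\theta$ in case (a), and its convex hull in case (b).

We first check that $(C,\mathcal Q)$ obeys $\varphi$. Let $\tilde R\in\mathcal Q$ and write $\epsilon=4\alpha t$. If $t>1$, then by (3) every concept is within $\epsilon/2$ of $\emptyset$, so $N(\epsilon,C,\tilde R)=1$.

Suppose $t\le1$. For those $k$ with $\sigma_k\ge t$, use all concepts of the $k$th problem as centers. There are at most $|\Theta_k|\le\psi_k(t)$ of them. For the other $k$, (3) turns a cover of radius $t$ under $R|_{Y_k}$ into a cover of radius $2\alpha t=\epsilon/2$ under $\tilde R$. Counting $\emptyset$ once, we get
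$$N(\epsilon,C,\tilde R)\le1+\sum_k\max\{\psi_k(t),\,N_0(t,R|_{Y_k})\}.$$
In case (a), $R$ is carried by a single $Y_k$, so the right side is at most
$$2+\varphi(t)/2\le\max\{4,\varphi(t)\}\le\varphi(\epsilon).$$
In case (b), it is at most
$$1+2/t+\psi(t/2)\le5/t=20\alpha/\epsilon\le\varphi(\epsilon).$$

It remains to show that no learner succeeds for $\epsilon=\delta=\alpha/16$. Given a learner using $m$ samples, we build a guessing rule for the $m$th problem. Given $y_0,\dots,y_m$, independently draw $x_j$ from $P_{y_j}$ for $1\le j\le m$, and $x_0$ from $P_{y_0}(\cdot\mid A_{y_0})$. Give $x_j$ the label of $y_j$ if $x_j\in A_{y_j}$, and the label 0 otherwise. Run the learner, and guess the value of its hypothesis at $x_0$.

Given $\theta$, the points $x_1,\dots,x_m$ are independent with law $\tilde R_\theta$. Their simulated labels agree with $\tilde c_\theta$ unless some $x_j$ falls in $A_y$ for a $y\in Y_m$ other than $y_j$. This has probability at most $m\sigma_m\le1/8$. Also $x_0\in\tilde c_\theta$ iff $y_0\in c_\theta$. So if $h$ is the hypothesis obtained from the true labels, hardness gives
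$$\Pr\{x_0\in h\Delta\tilde c_\theta\}\ge1/4-1/8=1/8 .$$
Given $\theta$, the point $x_0$ is independent of $h$ and its law is at most $\tilde R_\theta/\alpha$. Hence the expectation of $\tilde R_\theta(h\Delta\tilde c_\theta)$ is at least $\alpha/8$. For a successful learner it would be less than $\epsilon+\delta=\alpha/8$. ∎

Countability cannot be dropped from part (a), even for $\varphi\equiv2$. For each $m$, cut $[0,1)$ into $L=(m+1)^2$ equal layers. Consider the real polynomials $g$ of degree $m+1$ whose leading coefficient lies in $\{1,\dots,2^L\}$ and so encodes a vector $b\in\{0,1\}^L$. To $g$ attach the law of $(z,g(z))$ for uniform $z$, and the concept formed by its graph over the layers with $b_\ell=1$. Distinct graphs meet in finite sets, so the family of all these, over all $m$, has covering numbers at most 2.

Now let $b$ be uniform, and let the lower coefficients be independent centered Gaussians whose variance tends to infinity. At $m+1$ given points, changing $b$ has the same effect as a fixed shift of the lower coefficients. The effect on the law of the values therefore tends to zero in total variation. So every rule errs with probability at least $1/4-o(1)$, and the family is not learnable.

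## 5 Sample Size Under a Polynomial Entropy Bound

Suppose $N(\epsilon,C,\mathcal P)\le(4/\epsilon)^d$. If the distribution is known, a sample of order $(d\log(2/\epsilon)+\log(1/\delta))/\epsilon$ suffices [2]. If it is unknown, the constructions above show that the sample size must also depend on $|C|$. Golovnev, Pál and Szörényi [8] showed that a small cover at one scale is compatible with a sample size of order $\log|C|$. A polynomial bound at all scales reduces this dependence by exactly one logarithm.

**Theorem 3** *There is an absolute constant $K$ such that the following hold for all integers $d\ge1$, $M\ge4$ and all $0<\epsilon,\delta<1$. Let $\varphi_d(t)=(4/t)^d$.*

*(i) If $|C|\le M$ and $(C,\mathcal P)$ obeys $\varphi_d$, then any learner which returns a consistent member of $C$ succeeds with*
$$m=\Big\lceil K\,\frac d\epsilon\Big(\log\log M+\log\frac{2d}{\epsilon\delta}\Big)\Big\rceil$$
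*samples.*

*(ii) If $d\ge8$, $\epsilon,\delta\le1/16$ and $\log\log M\ge K\log d$, there is a pair $(C,\mathcal P)$ obeying $\varphi_d$, with $|C|\le M$, for which no learner succeeds with fewer than $\frac{d}{K\epsilon}\log\log M$ samples.*

**Proof of (i):** We chain along doubly exponential scales, as in [17]. Fix $P$ and a target $c$. Put
$$J=\lceil\log\log M\rceil,\qquad\eta_0=\frac{\epsilon\delta}{4m^2},\qquad\eta_{j+1}=\eta_j^2 .$$
Then $\sum_j\eta_j\le\epsilon\delta/2$ and $m\eta_j\le\eta_j^{1/2}$. For $j<J$ let $G_j$ be a minimal $\eta_j$-cover, and let $G_J=C$. Since $\eta_0\le1/4$, we have $|G_j|\le\eta_j^{-2d}$ for all $j\le J$.

Give each $g\in G_{j+1}$ a parent $g'\in G_j$ with $d_P(g,g')<\eta_j$. For fixed $j$, the probability that one of the sets $g\Delta g'$ contains $10d$ or more sample points is at most
$$\eta_j^{-4d}(m\eta_j)^{10d}\le\eta_j .$$
So outside an event of probability at most $\delta/2$, every $h\in C$ differs from its ancestor in $G_0$ on fewer than $10dJ$ sample points. The distance from $h$ to this ancestor is less than $\epsilon/2$.

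By the Chernoff bound, outside an event of probability at most $\eta_0^{-2d}e^{-m\epsilon/16}$, every $g\in G_0$ with $d_P(g,c)\ge\epsilon/2$ mislabels more than $m\epsilon/4$ sample points. For $K$ large, this probability is less than $\delta/2$, and $m\epsilon/4\ge10dJ$. Outside both events, no $h$ with $d_P(h,c)\ge\epsilon$ is consistent. ∎

The lower bound needs hard problems with far fewer concepts than those of Proposition 4. We obtain them by nesting the polynomial schemes of Shamir [16], in the ramp form of [3].

**Proposition 6** *For integers $k\ge2$ and $r\ge1$, there is a $(kr-1)$-hard problem with $\log\log|\Theta|\le73k+3\log r$ whose concepts and distributions obey $\varphi_{8r}$.*

**Proof:** Let $n=16k$, and let $L$ be the power of two with $2(kr)^2\le L<4(kr)^2$. Put $q_1=2^{nL}$ and $q_{j+1}=q_j^2$. Let $Z=\{0,\dots,q_n-1\}$, and call a residue class modulo $q_j$ in $Z$ a *$j$-cell*. Let $F$ be the field with $2q_n$ elements, and fix distinct nonzero $e_0,\dots,e_{q_n-1}\in F$.

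Let $\Pi$ be the set of partitions of $\{1,\dots,L\}$ into at most $n$ intervals which arise by repeated halving. Counting binary trees gives $|\Pi|\le4^n$. For $\pi\in\Pi$, number its intervals $1,2,\dots$ from the left, and let $j_\pi(\ell)$ be the number of the interval containing $\ell$.

For $w\in F^{r2^n}$ and $0\le j\le n$, let $w^{(j)}$ denote its first $r2^j$ coordinates. For $j\ge1$, cut $w^{(j)}$ into $2r$ consecutive blocks of length $2^{j-1}$. Use them as the coefficients of $1,x,\dots,x^{2r-1}$ in a vector-valued polynomial $g_{j,w}(x)$. Its first $r$ coefficients make up $w^{(j-1)}$.

The scheme has $\theta=(w_\pi)_{\pi\in\Pi}$ with $w_\pi\in F^{r2^n}$. The secret consists of the first $L$ bits, in a fixed binary basis of $F$, of the first coordinate of $\sum_\pi w_\pi$. For each $\pi$, the party $(\ell,z)$ receives
$$g_{j,w_\pi}(e_{z\bmod q_j}),\qquad\text{where }j=j_\pi(\ell).$$
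We have $\log|\Theta|\le4^n\cdot r2^n\cdot nL2^n$, which gives the stated bound on $|\Theta|$.

To prove hardness, draw $kr$ parties. Their layers are distinct with probability at least $3/4$. Starting from $\{1,\dots,L\}$, keep halving any interval which has length at least 2 and contains more than $r$ of the parties. The number $V$ of parties in a given dyadic interval of depth $h$ satisfies
$$\Pr\{V>r\}\le\frac{E[V(V-1)]}{r(r+1)}\le k^24^{-h}.$$
So the expected number of halvings is at most $\sum_{h\ge0}\min(2^h,k^22^{-h})\le4k$. By Markov's inequality there are fewer than $n$ with probability at least $3/4$. Thus, with probability at least $1/2$, the layers are distinct and some $\pi\in\Pi$ has at most $r$ parties in each interval.

Fix such parties and such a $\pi$. Given $w_\pi^{(j-1)}$, the top $r$ coefficients of $g_{j,w_\pi}$ are uniform. By interpolation, its values at any $r$ or fewer distinct nonzero points are jointly uniform. The values handed out in earlier intervals of $\pi$ are functions of $w_\pi^{(j-1)}$. By induction on $j$, the vector $w_\pi^{(0)}$ is independent of all the values handed out for $\pi$. Since $w_\pi$ is independent of the other components of $\theta$, the parties are blind. This proves hardness.

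To bound the entropy, fix $\theta$ and consider the trace (1) of $\theta'=(w'_\pi)$. Put $u_\pi=w_\pi-w'_\pi$. Call $\pi$ *active* at layer $\ell$ if $u_\pi^{(j_\pi(\ell))}\ne0$. It is then active at all later layers. Let $j(\ell)$ be the largest $j_\pi(\ell)$ among the active $\pi$, or 0 if there are none. This function is non-decreasing.

The layers with $j(\ell)=0$ form an initial segment $\{1,\dots,\ell^*\}$, on which all shares agree. If $\ell^*\ge1$, then every $u_\pi^{(0)}$ vanishes, so the two secrets are equal. Hence on this segment the trace coincides with that of $c_\theta$.

Now consider the layers where $j(\ell)$ has a given value $j\ge1$. At the first of them, choose an active $\pi$ with $j_\pi(\ell)=j$. By monotonicity and the definition of $j(\ell)$, we have $j_\pi(\ell)=j$ at all of them. The nonzero polynomial $g_{j,u_\pi}$ has fewer than $2r$ roots. So a single list of $2r$ $j$-cells contains the trace in every one of these layers. Agreement of shares in these layers depends only on $z\bmod q_j$, so in each of them the trace is the union of a sublist. Its relative measure in the layer is at most $2r/q_j\le q_j^{-1/2}$.

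Let $0<\eta\le1/4$. Delete from the trace all layers with $j(\ell)\ge1$ and $q_{j(\ell)}>\eta^{-2}$. This removes measure less than $\eta$. There are two cases.

- Suppose $q_1\le\eta^{-2}$, and let $J\le n$ be largest with $q_J\le\eta^{-2}$. The remainder is determined by the lists for $j\le J$, together with a value $j(\ell)$ and a sublist for each layer. The number of possibilities is at most
$$\big((n+1)4^r\big)^L\prod_{j\le J}q_j^{2r}\le(q_1\cdot q_1q_2\cdots q_J)^{2r}=q_J^{4r}\le\eta^{-8r}.$$
- Suppose $q_1>\eta^{-2}$. The remainder is determined by $\ell^*$. Grouping by $\lfloor\ell^*/(\eta L)\rfloor$ gives at most $1+1/\eta\le\eta^{-8r}$ groups, each of diameter less than $\eta$.

In both cases at most $\eta^{-8r}$ open balls of radius $2\eta$ cover the traces. Taking $\eta=t/4$ bounds the covering number at radius $t$ by $(4/t)^{8r}$. ∎

**Proof of Theorem 3(ii):** Apply Proposition 6 with
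$$r=\lfloor d/8\rfloor,\qquad k=\lfloor(\log\log M-3\log r)/73\rfloor .$$
For $K$ large, $k\ge2$, $|\Theta|\le M$, and $m=kr-1$ is at least an absolute constant times $d\log\log M$. Add to $Y$ a point $*$ lying in no concept. With $p=16\epsilon$, replace each $R_\theta$ by $(1-p)\delta_*+pR_\theta$. Distances only shrink, so the resulting pair obeys $\varphi_d$.

A sample of size at most $m/(8p)$ from the new distribution can be simulated from $m$ labeled samples of $R_\theta$. By Markov's inequality, the simulation runs out of samples with probability at most $1/8$. By hardness, any learner using such a sample returns an $h$ with $E[R_\theta(h\Delta c_\theta)]\ge1/8$. A successful learner would have $R_\theta(h\Delta c_\theta)<1/16$ with probability greater than $15/16$, which makes this expectation less than $1/8$. So more than $m/(128\epsilon)$ samples are needed. ∎

## 6 Summary

We determined the entropy bounds under which the conjecture of Benedek and Itai holds. Inside a convex class of distributions, either the class is uniformly absolutely continuous and every bound suffices, or the answer does not depend on the class at all. In the second case, the exact condition is integrability of the bound for arbitrary subclasses and countable concept classes. For convex subclasses it is $\liminf\epsilon\varphi(\epsilon)=0$. Bounds of the form $(4/\epsilon)^d$ fail both tests, and for $d\ge8$ and large finite $C$ the resulting worst-case sample size has order $(d/\epsilon)\log\log|C|$.

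Theorem 2 concerns all subclasses of a convex class at once. It does not describe the individual classes, such as a whole sphere, for which the conjecture holds although it fails for some subclass. Nor does it characterize the learnable pairs $(C,\mathcal P)$; relations with density estimation are studied in [9], and obstacles to a characterization by a dimension in [13]. The necessity proof uses convexity of $\mathcal P$ only to form mixtures, and we do not know what should replace uniform absolute continuity when $\mathcal P$ is not convex.
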